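# LEARNING LINEAR TRANSFORMATIONS FROM A NEARLY OPTIMAL NUMBER OF SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Frieze, Jerrum and Kannan showed how to learn the columns of a nonsingular $n\times n$ matrix $A$ from samples of $y=Ax+b$. They assume bounded eighth moments, nonzero excess kurtoses, and that the moments of $x$ of orders two and four factor as if its coordinates were independent. Their algorithm takes on the order of $n^{10}/\varepsilon^4$ samples to reach accuracy $\varepsilon$.

We determine the sample complexity of this problem up to logarithmic factors. Under the same assumptions, a polynomial time algorithm succeeds with $\tilde O(n^2+n/\varepsilon^2)$ samples. Every estimator, whatever its running time, needs $\Omega(n^2+n/\varepsilon^2)$. An upper bound of this size was known for fully independent coordinates, where the quadratic term is not statistically necessary.

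With so few samples, the data can exhibit entire false bases with the same kurtosis as the true one. We first compute a list of directions that contains the true ones. A convex program, which scores directions by how they share the energy of the largest observations, then identifies the true basis.

## 1. Introduction

Learning a parallelepiped from uniform samples is a special case of independent component analysis: recover $A$ from samples of $y=Ax+b$, where the law of $x$ is unknown. Frieze, Jerrum and Kannan [5] gave a polynomial time algorithm for this problem, and it does not need $x$ to have independent coordinates. A condition on fourth moments, which they call weak 4-way independence, is enough. Their sample size is of order $\mu n^{10}/(\Delta^2\varepsilon^4)$, where $\mu$ bounds the eighth moments of the $x_i$ and $\Delta$ bounds their excess kurtoses away from zero. They point out that it should be reduced.

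Most later work assumes full independence. Under that assumption one can handle unknown Gaussian noise [3], higher cumulants [6] and heavy tails [2]. The closest result to ours is due to Auddy and Yuan [4]. For independent coordinates with slightly more than eight moments, they show that $\Theta(n/\varepsilon^2)$ samples are necessary and sufficient if time is unlimited. They give a polynomial time algorithm using about $n^2+n/\varepsilon^2$ samples, and they offer evidence from low-degree polynomials that efficient algorithms need the term $n^2$.

Less is known under the original assumptions. Mesters and Zwiernik [10] study identifiability and fixed-dimension asymptotics under moment conditions of this kind. One can apply robust tensor decomposition [9, 13] to the empirical fourth cumulant, and this takes about $n^4$ samples. We know of no better earlier bound. Remark 1 shows that no argument relying on uniform accuracy of the empirical fourth cumulant can do better.

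Here we show that, for fixed $\mu$ and $\Delta$, the answer under the assumptions of [5] is $\tilde\Theta(n^2+n/\varepsilon^2)$, and that it is attained in polynomial time. Thus the efficient rate of [4] does not require independence. Moreover, in this model its optimality is a theorem that needs no hardness hypothesis. Our dependence on $\mu/\Delta$ and on the logarithms is polynomial but of high degree. We claim no gain over [4] when the coordinates are fully independent.

Several tools are borrowed. Contracting a flattened tensor with a Gaussian matrix, after controlling the variance of the result, comes from [9, 13]. Lifting to a larger space to separate components appears in [7]. Our procedure MEASURE adapts an idea from quantum complexity theory, in which an unknown witness is replaced by the maximally mixed state and measured gently [1]. Our refinement step is a clipped form of FastICA [8].

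Section 2 treats whitening. Section 3 states the results, gives the example behind the lower bound, and describes the algorithm. Section 4 proves it correct. Routine proofs are in the Appendix.

## 2. Using Second Moments

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $|\cdot|_1$ for the $\ell_1$ norm, and $\|\cdot\|$ for the operator norm. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The letters $c,C$ denote positive absolute constants.

We need the usual whitening to be accurate in each hidden coordinate separately.

**Lemma 1** *Suppose $Ex=0$, $Exx^T=I$, $Ex_i^8\le\mu$ for all $i$, and $E(v^Tx)^4\le3\mu$ for all unit $v$. Let $0<\alpha\le1/(2\sqrt n)$. Let $B$ be the square root of the average of $yy^T$ over $N\ge63\mu n/\alpha^2$ samples of $y=Ax$. With probability at least $0.99$ we have $B^{-1}A=RM$, where $R$ is orthogonal, $M$ is symmetric, and*
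$$|Me_i-e_i|\le\alpha,\qquad |M^{-1}e_i-e_i|\le\alpha\qquad\text{for all } i.$$

**Proof** See Appendix.

## 3. Main Results

Let $n\ge2$. We observe independent copies of $y=Ax+b$, with $A$ nonsingular. The first three assumptions are those of [5]. The fourth names the parameters in their sample bound.

**Assumption 1** $Ex_i=0$ and $Ex_i^2=1$ for every $i$.

**Assumption 2** $Ex_ix_j=0$ for $i\ne j$.

**Assumption 3** $Ex_ix_jx_kx_l=0$ if some index occurs an odd number of times, and $Ex_i^2x_j^2=1$ for $i\ne j$.

**Assumption 4** Put $\kappa_i=Ex_i^4-3$. We are given $\mu\ge1$ and $0<\Delta\le1$ such that $Ex_i^8\le\mu$ and $|\kappa_i|\ge\Delta$ for every $i$.

Given the first two assumptions, the third says that the fourth cumulant tensor of $x$ is diagonal.

Call $\hat A$ an *$\varepsilon$-estimate* of $A$ if, after permuting its columns $\hat a_i$ and changing their signs,
$$|A^{-1}\hat a_i-e_i|\le\varepsilon\qquad\text{for all } i.$$
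This criterion is invariant under linear changes of the observed coordinates.

**Theorem 1** *Under Assumptions 1–4, for $0<\varepsilon\le1/2$, there is a randomized algorithm that uses*
$$\Big(n^2+\frac n{\varepsilon^2}\Big)\Big(\frac\mu\Delta\log_2\frac n\varepsilon\Big)^{C}$$
*samples and runs in time polynomial in $n,\mu,1/\Delta,1/\varepsilon$. With probability at least $0.9$ it returns an $\varepsilon$-estimate of $A$ and a vector $\hat b$ with $|A^{-1}(\hat b-b)|\le\varepsilon$.*

We count real arithmetic operations and treat spectral decomposition as a polynomial time primitive.

**Theorem 2** *Let $n,\mu\ge C$, $\Delta\le1/8$ and $\varepsilon\le1/100$. Suppose an estimator returns an $\varepsilon$-estimate from $N$ samples with probability at least $2/3$, in every model satisfying Assumptions 1–4. Then*
$$N\ge c\Big(\frac{\mu n^2}{\Delta^2}+\frac n{\varepsilon^2}\Big).$$

The second term of Theorem 2 is essentially in [4], and we include a short proof in the Appendix. The first term comes from the following example, which also shows what the algorithm must overcome.

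### False bases

Let $F$ be the Hartley matrix, $F_{jk}=n^{-1/2}(\cos(2\pi jk/n)+\sin(2\pi jk/n))$. It is orthogonal, and its entries have absolute value at most $\sqrt{2/n}$.

**Lemma 2** *For the parameters of Theorem 2 there are two models satisfying Assumptions 1–4, with $A=I$ and $A=F$, in which the laws of $y$ are within total variation distance $C\Delta^2/(\mu n^2)$.*

**Proof** Let $0<p\le1/6$, and define $a$ by $pa^4(1-3p)=\Delta$. Let $\zeta$ have independent coordinates, equal to $a$ or $-a$ with probability $p/2$ each, and zero otherwise. Each has fourth cumulant $\Delta$, variance at most $\sqrt{2p\Delta}\le1/2$, and eighth moment at most $4\Delta^2/p$.

Let $s,s'$ be further independent vectors with independent coordinates. Each coordinate is a random sign times $(\Delta/2)^{1/4}$, plus an independent centered Gaussian that brings its variance to $(1-E\zeta_1^2)/2\ge1/4$. Its fourth cumulant is $-\Delta$. Put
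$$y=s+F(s'+\zeta),\qquad y'=(s+\zeta)+Fs'.$$

Both vectors have mean zero and identity covariance. Cumulants add over independent summands, so $s'+\zeta$ has zero fourth cumulant tensor. Hence $x=y$ satisfies Assumptions 1–3 with $\kappa_i=-\Delta$. So does $x'=F^Ty'=s'+F^T(s+\zeta)$.

Rosenthal's inequality [12] bounds the eighth moment of a unit-variance sum of independent centered variables $\xi_j$ by $C(1+\sum_jE\xi_j^8)$. Every coordinate of $x$ or $x'$ therefore has eighth moment at most
$$C_1\big(1+n(2/n)^4\cdot4\Delta^2/p\big)$$
for an absolute constant $C_1$. Take $p=128C_1\Delta^2/(\mu n^3)$. If $\mu\ge2C_1$, the bound is at most $\mu$, and $p\le n^{-3}$. Finally, $y=y'$ unless $\zeta\ne0$, an event of probability at most $np$. □

For $n\ge8$, no matrix is an $\varepsilon$-estimate of both $I$ and $F$. An estimator as in Theorem 2 therefore distinguishes the two models, which forces $Nnp\ge1/3$. This proves the first term.

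**Remark 1** Use only one column $f$ of $F$ in this construction, and add a Gaussian on $f^\perp$ to restore the covariance. Then $p=n^{-4}$ keeps the eighth moments bounded. A sample of size $o(n^4)$ is unlikely to contain any nonzero $\zeta$, so it misrepresents the fourth cumulant in direction $f$ by $\Delta$.

### Parameters and tools

Put $\Lambda=(\mu/\Delta)\log_2(n/\varepsilon)\ge2$. We write $X\lesssim Y$ if $X\le\Lambda^CY$. Define
$$\eta=\Lambda^{-c_1},\quad\gamma=\eta^{c_2},\quad\delta=\gamma^{c_3},\quad\rho=\delta\min(\varepsilon,n^{-1/2}),\quad N_0=\lceil\delta^{-8}n/\rho^2\rceil .$$
The exponents implicit in $\lesssim$ never depend on $c_1,c_2,c_3$. These three are sufficiently large absolute constants, chosen in that order. A *batch* consists of $N_0$ fresh samples. Note that $N_0\ge\delta^{-10}n^2$.

We use three standard facts.

- *Median of means* [11]. From $N\ge C\log(1/\beta)$ copies of a random vector $\xi$, one can estimate $E\xi$ in polynomial time to within $C(E|\xi|^2\log(1/\beta)/N)^{1/2}$, with failure probability $\beta$. We always take $\beta=e^{-1/\delta}$, so all such estimates below succeed together with probability at least $0.99$.
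- *Gaussian series* [14, Theorem 4.1.1]. For symmetric $n\times n$ matrices $Y_a$ and independent standard Gaussians $g_a$, we have $E\|\sum g_aY_a\|\le(2\|\sum Y_a^2\|\log 2n)^{1/2}$.
- *Matrix Bernstein* [14, Theorem 6.1.1]. Suppose a random symmetric $D\times D$ matrix satisfies $\|Y\|\le L$ and $\|EY^2\|\le v$. The average of $N$ copies differs from $EY$, in expected operator norm, by at most $C(\sqrt{v\log(2D)/N}+L\log(2D)/N)$.

### The algorithm

For a matrix $\Phi$, let $\Phi\otimes\Phi$ be the operator $Z\mapsto\langle\Phi,Z\rangle\Phi$ on $\mathbf R^{n\times n}$. Let $\mathcal S(Z)=(Z+Z^T)/2$. Throughout, $G$ is an $n\times n$ matrix of independent standard Gaussians.

LEARN

**Step 0** Let $\hat b$ be the mean of a batch. From now on, replace each sample by a difference $(y-y')/\sqrt2$ of two samples. This makes $b=0$ and preserves the assumptions with $\kappa_i/2$, $\Delta/2$ and $16\mu$, for which we reuse the old names. Compute $B$ as in Lemma 1 from a batch, and put $z=B^{-1}y$ for all later samples.

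**Step 1** Let $\mathcal E$ be the event $|z|^2>n/\delta^4$, and let $\Phi=zz^T-I$. Let $\mathcal K$ be the batch average of $1_{\mathcal E^c}\,\Phi\otimes\Phi$, minus $2\mathcal S$.

**Step 2** Run PROPOSE, described below, $\lceil n^5/\eta\rceil$ times to obtain a list of unit vectors.

**Step 3** For $r=\eta,\eta/2,\eta/4,\ldots$, as long as $r>\rho$, draw a batch and update every $u$ in the list as follows. Let $[t]_r$ be $t$ clipped to $[-r^{-1/2},r^{-1/2}]$. Estimate
$$E\big([u^Tz]_r^3\,z\big)-3u$$
by median of means. Replace $u$ by the normalized estimate, with the sign that is nearer to $u$. (Discard $u$ if the estimate is zero.)

Afterwards discard every vector that ended more than $\eta/4$ from where it started. Keep a maximal subset of the rest whose pairwise distances, up to sign, exceed $2\rho$.

**Step 4** Put $\tau=\sqrt n/\gamma$ and $q_w=\min((w^Tz)^2,\tau)$. Keep $w$ only if

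- (i) $|\mathcal K(ww^T)-\lambda ww^T|\le\gamma$ for some $\lambda$ with $|\lambda|\ge\Delta$, and
- (ii) the average of $q_w^4$ over a new batch is at most $1/\eta$.

**Step 5** Put $\theta=n^{3/2}/\gamma^2$. With a new batch, compute median of means estimates $\hat s(w)$ of the scores
$$s(w)=E\big(1_{\mathcal E}\min(|z|^2,\theta)\,q_w\big).$$
Maximize $\sum_wp_w\hat s(w)$ subject to
$$0\le p_w\le1,\qquad\sum_wp_w=n,\qquad\Big|\sum_wp_www^T-I\Big|\le3\delta .$$
An additive error $\delta$ is allowed in the objective and in the last constraint.

**Step 6** Let $H=\{w:p_w\ge1-\gamma\}$. Output $Bw$ for every $w$ in the list such that $\sum_{w'\in H\setminus\{w\}}(w^Tw')^2\le\gamma$.

The two subroutines use only $\mathcal K$. The first takes symmetric matrices as input.

MEASURE$(Y_1,\ldots,Y_k)$

Partition the real line into intervals of length $\gamma^2$, with a uniformly random shift. Choose $\psi$ uniformly from an orthonormal basis of $\mathbf R^{n\times n}$. For $t=1,\ldots,k$, consider the self-adjoint operator
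$$\mathcal L_t(Z)=\mathcal K\big(Y_t\,\mathcal K(Z)\big).$$
Choose an interval with probability $|\Pi\psi|^2/|\psi|^2$, where $\Pi$ is the spectral projection of $\mathcal L_t$ for that interval. Report its midpoint $a_t$, and replace $\psi$ by $\Pi\psi$.

PROPOSE

**(a)** Start with $P_0=I$. While the projection $P_j$ has rank $d_j>0$, do the following. Obtain $\mathcal T_j'$ from the map $Z\mapsto P_j\mathcal K(Z)P_j$ by setting its singular values below $\sqrt\delta$ to zero. Let $P_{j+1}$ project onto the top $\lfloor d_j/2\rfloor$ eigenvectors of $\Sigma_j=E[\mathcal T_j'(G)^2]$ within the range of $P_j$. Put
$$V_j=P_j-P_{j+1},\qquad\mathcal T_j(Z)=V_j\mathcal T_j'(Z)V_j .$$
There are $J=\lfloor\log_2n\rfloor+1$ levels, and $\sum_jV_j=I$.

**(b)** Choose a level $j$ at random. Draw $k=\lceil1/\eta\rceil$ independent matrices $Y_t=\mathcal T_j(G_t)$ and apply MEASURE to them. Choose $u$ at random from an orthonormal eigenbasis of $\sum_ta_tY_t$.

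**(c)** Let $w_1,\ldots,w_d$ be the orthonormal eigenvectors of $\mathcal K(uu^T)$ whose eigenvalues have absolute value at least $\eta$. If there are none, return nothing. Apply MEASURE to the matrices $(w_lw_m^T+w_mw_l^T)/2$, $l\le m$, obtaining numbers $a_{lm}=a_{ml}$. Return a top eigenvector of $\sum_{l,m}a_{lm}w_lw_m^T$.

**Remark 2** Step 5 uses exactly the kind of observation that Step 1 throws away. The squared coordinates of such an observation add up to $|z|^2$ in every orthonormal basis. Clipping them at $\tau$ loses almost nothing in the true basis, but it loses a definite amount in each false direction. We do not estimate these losses, only what remains after clipping. The last constraint makes the unknown totals nearly cancel.

## 4. Proof of Correctness of the Algorithm

Assumptions 1–4 give $E(v^Tx)^4=3+\sum_i\kappa_iv_i^4\le3\mu$ for unit $v$. So Lemma 1 applies with $\alpha=\delta\rho$, and we assume its conclusion. For the analysis we use the columns of $R$ as coordinate axes. Then $z=Mx$, and the vectors we seek are the $\pm e_i$. Define
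$$\mathcal C(Z)=\sum_i\kappa_iZ_{ii}\,e_ie_i^T .$$

**Lemma 3**

*(a) $\|u^Tz\|_4\lesssim|u|$ and $\|u^Tz\|_8\lesssim|u|_1$ for every $u$.*

*(b) $\|E\,\Phi\otimes\Phi-2\mathcal S-\mathcal C\|\lesssim\delta$. In particular, $E\langle\Phi,Z\rangle^2\lesssim|Z|^2$.*

*(c) If $u$ is a unit vector, $|u-e_i|\le r$ and $\rho\le r\le1$, then*
$$|E(u^Tz)^3z-3u-\kappa_ie_i|\lesssim r^2+\delta r.$$

**Proof** See Appendix.

Taking $Z=I$ in (b) gives $E(|z|^2-n)^2\lesssim n$. Therefore
$$E|z|^41_{\mathcal E}\lesssim n,\qquad\Pr(\mathcal E)\lesssim\delta^8/n.\tag{1}$$

Let $\mathcal D=E\,1_{\mathcal E}\,\Phi\otimes\Phi$ be the part discarded in Step 1. It is positive semidefinite and $\|\mathcal D\|\lesssim1$, so
$$|\mathcal D(Z)|^2\lesssim E\,1_{\mathcal E}\langle\Phi,Z\rangle^2 .\tag{2}$$
The example of Lemma 2 shows that $\|\mathcal D\|$ need not be small. The next lemma records what we can use instead.

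**Lemma 4** *With probability at least $0.99$ the following hold.*

*(a) $\|\mathcal K-(\mathcal C-\mathcal D)\|\lesssim\delta$, and hence $\|\mathcal K\|\lesssim1$.*

*(b) $|\mathcal K(ve_i^T)-\kappa_iv_i\,e_ie_i^T|\lesssim\delta|v|$ for all $i$ and $v$.*

*(c) For every orthogonal projection $P$ of rank $d$, the squared singular values of $Z\mapsto P(\mathcal C-\mathcal D)(Z)P$ have sum $\lesssim d$.*

**Proof** Outside $\mathcal E$ we have $|\Phi|^2\le L:=2n^2/\delta^8$. So $1_{\mathcal E^c}\Phi\otimes\Phi$ has norm at most $L$, and its expected square has norm $\lesssim L$. Since $L/N_0\le2\delta^2$, matrix Bernstein and Lemma 3(b) give (a).

For unit $v$, (2) and Hölder's inequality give
$$|\mathcal D(ve_i^T)|^2\lesssim\|z_i\|_8^2\,\|v^Tz\|_4^2\,\Pr(\mathcal E)^{1/4}+\Pr(\mathcal E)\lesssim\delta^2 .$$
Together with (a), this proves (b).

For (c) we treat $\mathcal C$ and $\mathcal D$ separately. The sum for $\mathcal C$ is $\sum_i\kappa_i^2|Pe_i|^4\lesssim d$. The sum for $\mathcal D$ is at most $\|\mathcal D\|$ times
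$$E\,1_{\mathcal E}|P\Phi P|^2\le E\,1_{\mathcal E}(|Pz|^4+d)\le2E\langle\Phi,P\rangle^2+3d^2\Pr(\mathcal E)\lesssim d.\qquad\square$$

From now on we assume these conclusions.

### The list contains every column

Fix $i$ and put $\xi=e_ie_i^T$. The important feature of the next lemma is that its probability bound does not decay with $k$.

**Lemma 5** *Suppose $k\le1/\gamma$ and $\|Y_t\|\le1/\gamma$ for all $t$. With probability at least $1/(8n^2)$, MEASURE reports numbers satisfying $|a_t-\kappa_i^2(Y_t)_{ii}|\le\gamma^2$ for all $t$.*

**Proof** Put $\lambda_t=\kappa_i^2(Y_t)_{ii}$. Applying Lemma 4(b) with $v=e_i$, and then with $v=Y_te_i$, gives
$$|\mathcal L_t\xi-\lambda_t\xi|\lesssim\delta/\gamma .$$
With probability at least $1/2$ over the shift, every $\lambda_t$ is at distance at least $\gamma^2/(4k)$ from the ends of its interval. Fix such a shift, and let $\Pi_t$ be the spectral projection of $\mathcal L_t$ for the interval containing $\lambda_t$. Then $|\xi-\Pi_t\xi|\lesssim\delta/\gamma^4$. Projections are contractions, so
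$$|\xi-\Pi_k\cdots\Pi_1\xi|\le\sum_t|\xi-\Pi_t\xi|\le1/2 .$$

Given the initial $\psi$, the probabilities of choosing these $k$ intervals in turn multiply to $|\Pi_k\cdots\Pi_1\psi|^2$. The sum of this quantity over an orthonormal basis is at least $|\Pi_k\cdots\Pi_1\xi|^2\ge1/4$. The basis has $n^2$ elements. □

Part (a) of PROPOSE supplies matrices to which Lemma 5 applies and whose $(i,i)$ entries carry information.

**Lemma 6** *For every $j$ we have $\|\mathcal T_j\|\lesssim1$ and $E\|\mathcal T_j(G)\|\lesssim1$. For some $j$, the adjoint satisfies $|\mathcal T_j^*\xi|\gtrsim1$.*

**Proof** The first bound follows from $\|\mathcal K\|\lesssim1$.

By Lemma 4(a) and Weyl's inequality, each singular value retained in $\mathcal T_j'$ is at most twice the corresponding singular value in Lemma 4(c). Hence $\operatorname{tr}\Sigma_j\lesssim d_j$. Removing the top half of the eigenvalues leaves $\|V_j\Sigma_jV_j\|\lesssim1$. The matrix $\mathcal T_j(G)$ is a symmetric Gaussian series with $E[\mathcal T_j(G)^2]\preceq V_j\Sigma_jV_j$. This gives the second bound.

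Some $j$ has $|V_je_i|^2\ge1/J$. By Lemma 4(b), $|\mathcal T_j\xi-\kappa_iV_j\xi V_j|\le2\sqrt\delta$. Thus
$$|\mathcal T_j^*\xi|\ge|\langle\mathcal T_j\xi,\xi\rangle|\ge\Delta/J^2-2\sqrt\delta\gtrsim1.\qquad\square$$

**Lemma 7** *With probability at least $1/(100Jn^5)$, PROPOSE returns a vector within $\eta/8$ of $\pm e_i$.*

**Proof** With probability $1/J$ we choose the level given by Lemma 6. Write
$$\mathcal T=\mathcal T_j,\qquad\sigma=|\mathcal T^*\xi|\gtrsim1,\qquad\Gamma=\mathcal T^*\xi/\sigma,\qquad W=\mathcal T(\Gamma).$$
Then $W_{ii}=\sigma$ and $|W|\lesssim1$.

Decompose $G_t=g_t\Gamma+G_t'$, where $g_t=\langle G_t,\Gamma\rangle$ is a standard Gaussian independent of $G_t'$. Note that $(Y_t)_{ii}=\sigma g_t$. Given the $g_t$, the matrix $\sum g_tG_t'$ is distributed as $(\sum g_t^2)^{1/2}G_1'$. Jensen's inequality gives $E\|\mathcal T(G_1')\|\le E\|\mathcal T(G)\|\lesssim1$. By the inequalities of Markov and Chebyshev, with probability at least $0.7$,
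$$\sum_tg_t^2\ge k/2,\qquad\sum_t\|Y_t\|\lesssim k,\qquad\Big\|\mathcal T\Big(\sum_tg_tG_t'\Big)\Big\|\lesssim\sqrt k .$$

In this case Lemma 5 applies. When its conclusion holds, the matrix
$$W'=\frac{\sum_ta_tY_t}{\kappa_i^2\sigma\sum_tg_t^2}$$
satisfies $\|W'-W\|\lesssim k^{-1/2}+\gamma^2$, and so $\|W'-W\|\le\sigma/4$.

It follows that $W'_{ii}\ge3\sigma/4$. Also $W'$ has at most $16|W|^2/\sigma^2\lesssim1$ eigenvalues above $\sigma/2$, and each is $\lesssim1$. In the spectral expansion of $W'_{ii}$ these eigenvalues contribute at least $\sigma/4$. One of their eigenvectors $u$ therefore has $u_i^2\gtrsim1$, and we choose it with probability $1/n$.

Now put $X=\mathcal K(uu^T)$. Then $|X|\lesssim1$, so $d\lesssim\eta^{-2}$ in part (c). Since $\mathcal K$ is self-adjoint, Lemma 4(b) gives
$$|Xe_i-\kappa_iu_i^2e_i|\lesssim\delta .$$
We have $|\kappa_i|u_i^2\ge2\eta$. Hence the projection $e$ of $e_i$ onto the span of the $w_l$ satisfies $|e-e_i|\lesssim\delta/\eta$.

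As $d^2\le1/\gamma$, Lemma 5 applies again. With probability at least $1/(8n^2)$, the matrix $\sum a_{lm}w_lw_m^T$ is within $d\gamma^2\le\gamma$ of $\kappa_i^2ee^T$. Its top eigenvector is then at distance $\lesssim\gamma$ from $\pm e_i$. Multiplying the probabilities proves the lemma. □

Thus, with probability at least $0.99$, the list of Step 2 contains a vector within $\eta/8$ of $\pm e_i$ for every $i$.

**Lemma 8** *In Step 3, every vector that starts within $\eta$ of $\pm e_i$ ends within $\rho$ of it.*

**Proof** See Appendix.

A vector that starts within $\eta/8$ of $\pm e_i$ therefore moves less than $\eta/4$. Conversely, suppose a vector moves at most $\eta/4$ and ends within $\eta/2$ of $\pm e_i$. Then it started within $\eta$, so it ends within $\rho$.

So after Step 3 the list contains exactly one vector within $\rho$ of $\pm e_i$ for each $i$. We call these vectors *true*, denote them by $u^{(i)}$, and choose signs so that $|u^{(i)}-e_i|\le\rho$. Every other member is at distance at least $\eta/2$ from all the $\pm e_i$, and we call it *false*. If $U$ has columns $u^{(i)}$, then
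$$|U-I|\le\delta,\qquad|u^{(i)}|_1\le2,\qquad E\big((u^{(i)})^Tz\big)^8\lesssim1 .\tag{3}$$

### Removing the false directions

A false vector can pass Step 4 only if a definite part of its fourth moment comes from a very rare event. Let $\mathcal F_w$ be the event $(w^Tz)^2>2\tau$.

**Lemma 9** *With probability at least $0.99$, all true vectors survive Step 4, and every survivor has $Eq_w^4\le2/\eta$. In that case every false survivor satisfies*
$$E\,1_{\mathcal E\cap\mathcal F_w}(w^Tz)^4\gtrsim\eta^2 .\tag{4}$$
*Moreover, if $T\subseteq\{1,\ldots,n\}$ omits at most $\sqrt n$ indices, then the restriction $w_T$ of a false survivor to $T$ satisfies*
$$|w_T|^2\gtrsim\eta .\tag{5}$$

**Proof** True vectors pass (i) with $\lambda=\kappa_i$, by Lemma 4(b). The variable $q_w^4$ lies in $[0,\tau^4]$, and $N_0/\tau^4\ge\delta^{-9}$. Chernoff's bound and a union bound show that (ii) accepts every $w$ with $Eq_w^4\le1/(2\eta)$ and rejects every $w$ with $Eq_w^4>2/\eta$. By (3), true vectors are accepted.

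Let $w$ be a false survivor. The off-diagonal part of $ww^T$ has squared norm
$$1-\sum_jw_j^4\ge1-\max_j|w_j|\ge\eta^2/8 .$$
The matrix $\mathcal C(ww^T)$ is diagonal. Hence (i) and Lemma 4(a) imply $|\mathcal D(ww^T)|\gtrsim\eta$. By (1) and (2), $E\,1_{\mathcal E}(w^Tz)^4\gtrsim\eta^2$. Outside $\mathcal F_w$ we have $(w^Tz)^2\le2q_w$, so that part of the expectation is at most
$$4\big(Eq_w^4\,\Pr(\mathcal E)\big)^{1/2}\lesssim\delta .$$
This proves (4).

Next, $\Pr(\mathcal F_w)\le Eq_w^4/\tau^4\le2\gamma^4/(\eta n^2)$, and $|w-w_T|_1\le n^{1/4}$. By (4), Hölder's inequality and Lemma 3(a),
$$\sqrt\eta\lesssim\|w_T^Tz\|_4+\|(w-w_T)^Tz\|_8\Pr(\mathcal F_w)^{1/8}\lesssim|w_T|+\gamma^{1/2}\eta^{-1/8}.$$
This proves (5). □

**Lemma 10** *The total weight $m$ given to false vectors in Step 5 is at most $\gamma\sqrt n$.*

**Proof** Put $X=|z|^21_{\mathcal E}$, so that $EX^2\lesssim n$ by (1). For each survivor,
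$$E\big(\min(X,\theta)q_w\big)^2\le(\theta^2EX^2)^{1/2}(Eq_w^4)^{1/2}\lesssim n^2\gamma^{-2}\eta^{-1/2}.$$
Since $N_0\ge\delta^{-10}n^2$, we get $|\hat s(w)-s(w)|\le\gamma$.

Let $\Omega=E\,Xzz^T$. For every $Z$,
$$\langle\Omega,Z\rangle=E\,X\langle\Phi,Z\rangle+(EX)\operatorname{tr}Z,$$
and $EX\le EX^2/n\lesssim1$. Cauchy–Schwarz and Lemma 3(b) give $|\Omega|\lesssim\sqrt n$.

Define the loss of $w$ by
$$\ell(w)=w^T\Omega w-s(w)=E\,X\big((w^Tz)^2-q_w\big)+E\,(X-\theta)_+\,q_w .\tag{6}$$
Both integrands are nonnegative. On $\mathcal E\cap\mathcal F_w$ the first is at least $(w^Tz)^4/2$. By (4),
$$\ell(w)\gtrsim\eta^2\qquad\text{for false } w .$$

For true $w$ we use the eighth moment bound in (3). The first term of (6) is at most
$$\|X\|_2\,\big(E(w^Tz)^8/\tau^2\big)^{1/2}\lesssim\sqrt n/\tau=\gamma .$$
The second is at most
$$\|(X-\theta)_+\|_{4/3}\,\|q_w\|_4\lesssim(\theta^{-2/3}EX^2)^{3/4}\lesssim n^{3/4}\theta^{-1/2}=\gamma .$$
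Hence $\ell(w)\lesssim\gamma$ for true $w$.

Let $p^*$ give weight one to the true vectors and zero to the others. It is feasible by (3). The computed weights sum to $n$ and are at most one, so $\sum_{\rm true}(1-p_w)=m$ and $\sum_w|p_w-p_w^*|=2m$. Put $S=\sum_wp_www^T$, so that $|S-UU^T|\le7\delta$. Near-optimality gives
$$-\delta\le\sum_w(p_w-p_w^*)\hat s(w)\le2\gamma m+\langle\Omega,S-UU^T\rangle-\sum_{\rm false}p_w\ell(w)+\sum_{\rm true}(1-p_w)\ell(w).$$
Therefore $\eta^2m\lesssim\gamma m+\delta\sqrt n$. By the choice of $\gamma$, this gives $m\lesssim\delta\sqrt n/\eta^2$. By the choice of $\delta$, it gives $m\le\gamma\sqrt n$. □

**Lemma 11** *Step 6 selects exactly the true vectors.*

**Proof** Let $T=\{i:u^{(i)}\in H\}$. By Lemma 10 it omits at most $m/\gamma\le\sqrt n$ indices, so (5) applies.

Suppose a false $w$ belongs to $H$, and put $v=w_T/|w_T|$. By (3), $\sum_{i\in T}(v^Tu^{(i)})^2\ge(1-\delta)^2$. Hence
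$$1+4\delta\ge v^TSv\ge(1-\gamma)\big((1-\delta)^2+|w_T|^2\big),$$
which contradicts (5). So $H=\{u^{(i)}:i\in T\}$.

For a true vector, the sum tested in Step 6 is at most $|U^TU-I|^2\le9\delta^2\le\gamma$. For a false vector it is at least $(|w_T|-\delta)^2\gtrsim\eta$, which exceeds $\gamma$. □

**Proof of Theorem 1** We have $E|A^{-1}(\hat b-b)|^2=n/N_0$, so $\hat b$ is accurate with probability at least $0.99$. This event and all those assumed above hold together with probability at least $0.9$.

By Lemma 11, the output columns are then the $Bu^{(i)}$. In our coordinates $A^{-1}B=M^{-1}$, so
$$|A^{-1}Bu^{(i)}-e_i|\le2\rho+\delta\rho\le\varepsilon .$$

The algorithm draws $O(\log(1/\rho))$ batches, which is within the stated sample bound. It works with matrices of order at most $n^2$ and a list of $\lceil n^5/\eta\rceil$ vectors. It solves one convex program, with linear constraints and a single quadratic constraint, to inverse polynomial accuracy. Its running time is therefore polynomial. □

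## 5. Open Problems, Conclusion

Theorems 1 and 2 settle the dependence on $n$ and $\varepsilon$, up to logarithms, under the assumptions of [5]. It remains to find the exact dependence on $\mu$ and $\Delta$, and to decide whether any logarithm is needed. The running time of our algorithm is also far from practical.

The example in Lemma 2 satisfies Assumption 3, but its coordinates are not 4-wise independent as random variables. We do not know whether the quadratic lower bound holds under that stronger hypothesis. More generally, one can ask how much independence is needed before the linear sample complexity of [4] becomes possible.

## Appendix

**Proof of Lemma 1** Let $\hat\Sigma$ be the sample average of $xx^T$. Then $(\hat\Sigma-I)e_i$ is the average of $N$ copies $\xi_t$ of the centered vector $\xi=x_ix-e_i$. The covariance of $\xi$ has operator norm at most $3\mu$. Consequently
$$E|\xi|^2\le3\mu n,\qquad E(\xi_1^T\xi_2)^2\le9\mu^2n .$$
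Also $E|\xi|^4\le8(Ex_i^4|x|^4+1)\le16\mu n^2$.

So $|\sum_t\xi_t|^2$ has mean at most $3\mu nN$ and variance at most
$$NE|\xi|^4+2N^2E(\xi_1^T\xi_2)^2\le34\mu^2nN^2 .$$
By Chebyshev's inequality it exceeds $63\mu nN$ with probability less than $1/(100n)$. Hence, with probability at least $0.99$, we have $|(\hat\Sigma-I)e_i|\le\alpha$ for all $i$, and so $\|\hat\Sigma-I\|\le1/2$.

Since $B^2=A\hat\Sigma A^T$, the matrix $R=B^{-1}A\hat\Sigma^{1/2}$ is orthogonal. Take $M=\hat\Sigma^{-1/2}$. The claim follows from the spectral theorem and the inequality $|t^{\pm1/2}-1|\le|t-1|$ on $[1/2,3/2]$. □

**Proof of Lemma 3** We have $|M-I|\le\sqrt n\,\delta\rho\le\delta^2$ and $|Me_i|_1\le2$. Part (a) follows from $u^Tz=(Mu)^Tx$ and Minkowski's inequality.

For (b) it suffices to compare quadratic forms on symmetric $Z$. Assumptions 1–3 give
$$E\langle xx^T-I,Z\rangle^2=2|Z|^2+\sum_i\kappa_iZ_{ii}^2 .$$
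Moreover,
$$\langle\Phi,Z\rangle=\langle xx^T-I,MZM\rangle+\langle M^2-I,Z\rangle .$$
Both $|MZM-Z|$ and $|\langle M^2-I,Z\rangle|$ are $\lesssim\delta|Z|$, and (b) follows.

For (c), put $v=Mu$. The assumptions give
$$E(u^Tz)^3z=3|v|^2Mv+M\sum_j\kappa_jv_j^3e_j .$$
Since $|(M-I)e_i|\le\delta r$ and $\|M-I\|\le\delta$, both $|v-u|$ and $|Mv-u|$ are $\lesssim\delta r$. The first term therefore differs from $3u$ by $\lesssim\delta r$. Next, $1-u_i\le r^2/2$ and $\sum_{j\ne i}u_j^2\le r^2$. So the second term differs from $\kappa_ie_i$ by $\lesssim r^2+\delta r$. □

**Proof of Lemma 8** By symmetry we consider $+e_i$. It suffices to show that, if $|u-e_i|\le r$ and $\rho<r\le\eta$, then the update with parameter $r$ brings $u$ within $r/2$ of $e_i$.

Write $u^Tz=z_i+D$, where $\|D\|_4\lesssim r$, and put $t=r^{-1/2}$. Pointwise,
$$|u^Tz|\,1_{|u^Tz|>t}\le2|z_i|\,1_{|z_i|>t/2}+2|D| .$$
The right side has $L^4$ norm $\lesssim1/t+r\lesssim r^{1/2}$, because $Ez_i^8\lesssim1$. By Hölder's inequality and Lemma 3(a), clipping changes $E(u^Tz)^3(v^Tz)$ by $\lesssim r^{3/2}$ for every unit $v$.

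The clipped vector has second moment
$$E[u^Tz]_r^6|z|^2\lesssim Ez_i^6|z|^2+t^4ED^2|z|^2\lesssim n+t^4r^2n\lesssim n .$$
The batch is independent of $u$, so the median of means error is $\lesssim(n/(\delta N_0))^{1/2}\le\delta r$.

By Lemma 3(c), the estimate differs from $\kappa_ie_i$ by $\lesssim r^{3/2}+\delta r$. Since $|\kappa_i|\ge\Delta$, the updated vector is at distance $\lesssim(\sqrt\eta+\delta)r$ from $e_i$. By the choice of $\eta$, this distance is at most $r/2$. □

**Proof of the second term in Theorem 2** Let the $x_i$ be independent, each the sum of a random sign and a standard Gaussian, divided by $\sqrt2$. Then $\kappa_i=-1/2$, and Assumptions 1–4 hold. The density of $x_i$ is proportional to $e^{-t^2}\cosh(\sqrt2\,t)$, so the density $f$ of $x$ satisfies $\nabla^2\log f\succeq-2I$.

For orthogonal $Q$, Taylor's theorem and the identity $E\,\nabla\log f(x)\,x^T=-I$ give
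$$E\log\frac{f(x)}{f(Q^Tx)}\le\operatorname{tr}(Q-I)+|Q-I|^2\le|Q-I|^2 .$$

Take a $1/2$-separated set of $e^{cn}$ unit vectors $w\perp e_1$. Let $Q_w$ rotate $e_1$ toward $w$ through the angle $10\varepsilon$, fixing the orthogonal complement of their plane. The first columns of distinct $Q_w$ are more than $2\varepsilon$ apart, and every $Q_w$ is within $0.1$ of $I$ in operator norm. So no matrix is an $\varepsilon$-estimate of two of them.

The Kullback–Leibler divergence between the laws of $N$ samples of $Q_wx$ and of $Q_{w'}x$ is at most $N|Q_w-Q_{w'}|^2\le800N\varepsilon^2$. Fano's inequality now gives $N\ge cn/\varepsilon^2$. □
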